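# Outlier Robust Seeding for $k$-means: a Counterexample and a Short Proof of the Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means++ seeding is easily misled by outliers. Deshpande and Pratap (2023) cap its sampling weights at a level computed from the current solution. Their main theorem states that, with exactly $z$ points discarded, $k$ iterations give an $O(\log k)$ approximation and $(1+c)k$ iterations give an $O(1)$ approximation. We show that **both parts of this theorem are false**, so it has no proof as stated.

We then give a short, self-contained proof of a corrected theorem. For the unchanged algorithm, discarding exactly $z$ points, both guarantees hold after $z$ additional iterations. For the guarantee in expectation, $z-1$ additional iterations do not suffice. The same proof shows that the original numbers of iterations suffice if more points may be discarded. It also shows that $O(k+\sqrt{kz})$ iterations give a constant factor with constant probability, which is tight.

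## 1 Introduction

Let $X\subseteq\mathbb R^d$ consist of $n$ points. For $A\subseteq X$ and a set $C$ of centers, write
$$\phi_A(C)=\sum_{x\in A}\min_{c\in C}\|x-c\|^2 .$$
The $k$-means problem asks for $k$ centers that minimize $\phi_X(C)$. A few distant points can dominate this sum. In *$k$-means with outliers* we may therefore discard $z$ points, and we minimize
$$\rho_X(C)=\min_{Y\subseteq X,\ |Y|=n-z}\phi_Y(C).$$
We write $\mathrm{OPT}$ for the minimum of $\rho_X(C)$ over sets of $k$ centers.

**$D^2$-sampling for $k$-means.** The $k$-means++ seeding [AV07] picks each new center with probability proportional to its squared distance from the earlier centers. This rule favors outliers. Deshpande and Pratap [DP23] cap the squared distance at $\eta\rho_X(S)/z$, where $S$ is the current set of centers and $\eta$ is a parameter. Let $S_t$ be the set of centers after $t$ iterations. Their main theorem makes the following assertion.

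**Claim** ([DP23, Theorem 1]). For every constant $\eta\ge1$, with probability at least $\delta$:

1. $\mathsf E[\rho_X(S_k)]=O(\log k)\,\mathrm{OPT}$;
2. $\rho_X(S_t)\le\dfrac{(\eta+64)(1+c)}{(1-\delta)c}\,\mathrm{OPT}$ for $t=(1+c)k$.

***Problem statement:*** *Determine which form of this Claim is true, and prove it as simply as possible.*

## 2 Our results

We do not prove the Claim, because it is false (Theorem 1). Part 1 fails for all $k,z\ge1$. Part 2 fails for every choice of $\eta$, $c$ and $\delta$: for fixed $k\geq 2$, the probability of reaching any given approximation factor can be $O(1/z)$.

We prove three corrections for the same sampling rule. None needs an estimate of $\mathrm{OPT}$.

- **Adding $z$ iterations** makes both parts true, with $15$ in place of $\eta+64$ (Theorem 2).
- **Raising the algorithm's outlier budget** makes both parts true with $k$ and $(1+c)k$ iterations, while still comparing with the optimum for $z$ outliers (Theorem 3).
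- **For a constant factor with constant probability** and exactly $z$ discarded points, the right number of iterations is $\Theta(k+\sqrt{kz})$ (Theorems 1 and 4).

The upper bounds rest on three short lemmas, all proved here. One potential function gives both the logarithmic and the bi-criteria guarantee. Table 1 compares the results with earlier work.

## 3 Related work

### 3.1 Polynomial-time algorithms with theoretical guarantee

Charikar et al. [CKMN01] initiated the study of approximation algorithms for clustering with outliers. Constant factors with exactly $k$ centers and $z$ outliers are known for $k$-median [Che08] and $k$-means [KLS18], with large polynomial running times. Treating each outlier as a cluster of its own is a standard device, used for example in [AISX22]. It shows that plain $k$-means++ with $k+z$ centers is an $O(\log(k+z))$ approximation. We use it in one case of Theorem 2.

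### 3.2 Practical algorithms with theoretical guarantee

Bhaskara, Vadgama and Xu [BVX19] introduced capped $D^2$-sampling, with a fixed cap of order $\mathrm{OPT}/z$. The analysis in [DP23] is modeled on theirs. Grunau and Rozhoň [GR22] simplify the fixed-cap analysis by noting that capped distances form a metric, and they reduce the number of discarded points to $(1+\epsilon)z$. Huang et al. [HFH+24] avoid guessing $\mathrm{OPT}$ by a different sampling scheme.

Grunau and Rozhoň also point out, following Indyk, that discarding exactly $z$ points can force $\Omega(z^2)$ distance queries in a general metric. Their example hides a tiny cluster among equidistant points. Our counterexample uses the same idea.

| Result | Factor | Centers | Points discarded | Guesses OPT |
|---|---|---|---|---|
| [DP23], refuted here | $O(\log k)$ | $k$ | $z$ | no |
| [DP23], refuted here | $O(1)$ | $(1+c)k$ | $z$ | no |
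| Theorem 2 | $O(\log k)$ | $k+z$ | $z$ | no |
| Theorem 2 | $O(1)$ | $(1+c)k+z$ | $z$ | no |
| Theorem 3 | $O(\log k)$ | $k$ | $O(kz)$ | no |
| Theorem 3 | $O(1)$ | $(1+c)k$ | $O(z)$ | no |
| Theorem 4 | $O(1)$ | $O(k+\sqrt{kz})$ | $z$ | no |
| [BVX19] | $O(\log k)$ | $k$ | $O(z\log k)$ | yes |
| [BVX19] | $O(1)$ | $(1+c)k$ | $O(z)$ | yes |
| [GR22] | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | yes |
| [HFH+24] | $4$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | no |

*Table 1: Sampling algorithms for $k$-means with outliers, for constant $\eta$, $c$ and $\delta$.*

### 3.3 Analyses of $D^2$-sampling

The covered and uncovered clusters of our proof come from [AV07]. Lemma 6 is the pairing argument of Makarychev, Reddy and Shan [MRS20], extended to capped weights. The potential in Lemma 7 is Dasgupta's [Das13], with the number $\Delta$ of spare centers added to its denominator. Counting wasted iterations, as in Lemma 7(c), is also standard; see [BVX19, Roz26].

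Bi-criteria bounds without outliers appear in [ADK09, Wei16, MRS20]. Kaplan and Naori [KN26] obtain sharper ones for all $\Delta$. They too spread the cost of the leftover clusters over all wasted iterations, and they choose the charges by an auxiliary random process. Reddy [Red26] determines the exact ratio of $k$-means++ by refining Dasgupta's argument. We give up sharp constants in return for a single one-step inequality, which also tolerates outliers and a moving cap.

## 4 Seeding algorithm for $k$-means with outliers and its analysis

Fix an optimal solution with inliers $Y$, outliers $Z=X\setminus Y$, and clusters $A_1,\dots,A_k$ with means $\mu_1,\dots,\mu_k$. Thus $\mathrm{OPT}=\sum_j\phi_{A_j}(\{\mu_j\})$. Repeated points and empty clusters are allowed. Throughout, $\eta\ge1$, $0<\delta<1$, and $ck$ is a positive integer.

The algorithm takes an outlier budget $m$ with $1\le z\le m<n$. Let $\rho^{(m)}(S)$ be the cost of $S$ after its $m$ farthest points are discarded, so that $\rho^{(z)}=\rho_X$. The algorithm of [DP23] is the case $m=z$.

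> **Algorithm 1.** *Input:* $X$, $m$, $\eta$, and the number of iterations $t$.
>
> 1. Let $S_1$ consist of a uniformly random point of $X$.
> 2. For $i=1,\dots,t-1$, put $\rho_i=\rho^{(m)}(S_i)$ and $D_i(x)=\phi_{\{x\}}(S_i)$. If $\rho_i=0$, stop. Otherwise obtain $S_{i+1}$ by adding a point $x$ drawn with probability proportional to
> $$w_i(x)=\min\{D_i(x),\ \eta\rho_i/m\}.$$

The rule in [DP23] is undefined for the first center and when $\rho_i=0$, and we have filled in the usual conventions. If the algorithm stops, all later $S_i$ equal the last one. We define $\rho_t$, $D_t$ and $w_t$ by the same formulas. With linear-time selection, the running time is $O(ndt)$.

Write $w_i(B)=\sum_{x\in B}w_i(x)$ and $W_i=w_i(X)$. The quantities $D_i(x)$, $\rho_i$ and $w_i(x)$ never increase with $i$, and no point is picked twice. For integers $K\ge1$ and $\Delta\ge0$, put
$$h_K(\Delta)=\sum_{u=1}^{K-1}\frac1{u+\Delta}.$$
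Then $h_k(0)\le1+\ln k$ and $h_k(ck)\le1/c$.

**Overview of analysis techniques.** The first center in a cluster serves that cluster well (Lemma 6). The remaining issue is the iterations that return to a cluster already hit. Each such iteration is charged a share of the weight of the clusters not yet hit. In expectation, this charge can be moved to the iterations that hit a new cluster (Lemma 7). The total weight, and with it the weight of the outliers, cancels in this exchange. Outliers then matter only through the iterations they use up and their own final cost.

**Theorem 1 (the Claim is false).** Let $m=z\ge1$, and let $\alpha\ge1$ be arbitrary.

(a) If $k\ge1$ and $t<k+z$, there is a set $X$ of distinct points with $\mathrm{OPT}>0$ and $\mathsf E[\rho_X(S_t)]>\alpha\,\mathrm{OPT}$.

(b) If $t\ge k\ge2$, there is a set $X$ of distinct points with $\mathrm{OPT}>0$ and
$$\Pr\big(\rho_X(S_t)\le\alpha\,\mathrm{OPT}\big)\le\frac{6t^2}{(k-1)z}.$$
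Here $n$ may be any sufficiently large integer.

**Theorem 2 (the corrected theorem).** Let $m=z$ and $t=k+z+\Delta$, where $\Delta\ge0$ is an integer. Then
$$\mathsf E[\rho_X(S_t)]\le5\big(3+h_k(\Delta)\big)\,\mathrm{OPT}.$$
In particular:

- $\mathsf E[\rho_X(S_t)]\le5(4+\ln k)\,\mathrm{OPT}$ when $t=k+z$;
- $\rho_X(S_t)\le\dfrac{15(1+c)}{(1-\delta)c}\,\mathrm{OPT}$ with probability at least $\delta$ when $t=(1+c)k+z$.

**Theorem 3 (a larger budget).**

(a) Let $t=k$ and $m\ge2\eta kz/(1-\delta)$. There is an event $\mathcal E$ of probability at least $\delta$ with $\mathsf E[\rho^{(m)}(S_k)\mid\mathcal E]\le20(2+\ln k)\,\mathrm{OPT}$.

(b) Let $t=(1+c)k$, $\alpha=\dfrac{(\eta+5)(1+c)}{(1-\delta)c}$ and $m\ge\alpha z$. Then $\rho^{(m)}(S_t)\le\alpha\,\mathrm{OPT}$ with probability at least $\delta$.

**Theorem 4 (the right number of iterations).** Let $m=z$, $\epsilon=1-\delta$ and $t=2s$, where
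$$s=\Big\lceil\max\big\{8\eta k/\epsilon,\ \sqrt{8kz/\epsilon}\,\big\}\Big\rceil .$$
Then $\rho_X(S_t)\le60\,\mathrm{OPT}/(1-\delta)$ with probability at least $\delta$.

We prove Theorem 1 in Section 5. For the other theorems, we begin by comparing weight with cost.

**Lemma 5.** For every $i\geq 1$ and $B\subseteq X$,
$$\rho_i\le w_i(X\setminus B)+\frac{|B\setminus S_i|}{m}\,\rho_i .$$
Moreover, $\rho_i\le W_i\le(1+\eta)\rho_i$.

*Proof.* Let $v(x)=\min\{D_i(x),\rho_i/m\}\le w_i(x)$. If more than $m$ points have $D_i(x)>\rho_i/m$, these points alone give $v(X)\ge\rho_i$. Otherwise we may discard all of them, and again $\rho_i\le v(X)$. Since $v(B)\le|B\setminus S_i|\rho_i/m$, the first inequality follows. Taking $B=\emptyset$ gives $\rho_i\le W_i$. Finally, the $m$ farthest points weigh at most $\eta\rho_i$, and the others weigh at most $\rho_i$. ∎

The next lemma bounds the true, uncapped cost of a cluster after a capped sample.

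**Lemma 6.** Let $A\subseteq X$ have mean $\mu$, and let $S$ be a nonempty set of centers. Put $D(x)=\phi_{\{x\}}(S)$ and $w(x)=\min\{D(x),T\}$, where $T>0$ and $w(A)>0$. If $x\in A$ is drawn with probability $w(x)/w(A)$, then
$$\mathsf E[\phi_A(S\cup\{x\})]\le5\phi_A(\{\mu\}).$$
If instead $x$ is uniform in $A$, then $\mathsf E[\phi_A(\{x\})]\le2\phi_A(\{\mu\})$.

*Proof.* For nonempty $B\subseteq A$ with mean $\mu_B$,
$$\sum_{x,y\in B}\|x-y\|^2=2|B|\,\phi_B(\{\mu_B\})\le2|B|\,\phi_A(\{\mu\}).\tag{1}$$
Taking $B=A$ proves the uniform case.

In the weighted case the expectation is $\sum_{x,y\in A}f(x,y)/w(A)$, where $f(x,y)=w(x)\min\{D(y),\|x-y\|^2\}$. Take a pair with $D(x)\le D(y)$, and put $r=\|x-y\|^2$. Clearly $f(x,y)\le w(x)r$.

The triangle inequality gives $D(y)\le4\max\{D(x),r\}$. If $D(x)>0$, then $w(y)/D(y)\le w(x)/D(x)$, so
$$f(y,x)\le\frac{w(x)}{D(x)}\cdot4\max\{D(x),r\}\cdot\min\{D(x),r\}=4w(x)r .$$
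If $D(x)=0$, then $f(y,x)=0$. Hence every pair satisfies
$$f(x,y)+f(y,x)\le5\min\{w(x),w(y)\}\,\|x-y\|^2 .$$
Applying (1) to the sets $B_\tau=\{x\in A:w(x)>\tau\}$ gives
$$\sum_{x,y\in A}f(x,y)\le\frac52\int_0^\infty\sum_{x,y\in B_\tau}\|x-y\|^2\,d\tau\le5\phi_A(\{\mu\})\int_0^\infty|B_\tau|\,d\tau .$$
The last integral equals $w(A)$. ∎

We now follow the run relative to a family of $K$ disjoint *parts* with union $P$. The parts are either the $k$ optimal clusters, or these clusters together with the $z$ outliers as singletons. In both cases the costs of the parts about their own means add up to $\mathrm{OPT}$.

A part is *covered* once one of its points has been picked. An iteration is *fresh* if it picks from an uncovered part, a *repeat* if it picks from a covered part, and *outside* if it picks from $X\setminus P$. After iteration $i$, let

- $u_i$ be the number of uncovered parts;
- $U_i$ and $H_i$ be the total $w_i$-weights of the uncovered and the covered parts;
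- $M_i$ and $N_i$ be the numbers of repeats and of outside iterations so far.

If $\rho_i>0$, then all $i$ picks were made, so
$$M_i=i-(K-u_i)-N_i.\tag{2}$$
Whenever a part $A$ becomes covered, record its cost $\phi_A$ at that moment. Let $G$ be the sum of the costs recorded during the run. At every time the covered parts cost at most $G$, and in particular $H_i\le G$.

**Lemma 7.** For every integer $\Delta\ge0$:

(a) $\mathsf E[G]\le5\,\mathrm{OPT}$;

(b) $\mathsf E\big[w_t(P)\,\mathbf 1\{N_t\le t-K-\Delta\}\big]\le5\big(1+h_K(\Delta)\big)\,\mathrm{OPT}$;

(c) $\mathsf E[M_t\rho_t]\le5t\,\mathrm{OPT}$.

*Proof.* (a) Condition on the iteration that covers a given part and on the earlier picks. By Lemma 6, the expected recorded cost is at most five times the cost of the part about its mean. Now sum over the parts.

(b) Define
$$\Psi_i=\frac{M_iU_i}{u_i+\Delta},$$
with $\Psi_i=0$ when $u_i=0$. Then $\Psi_1=0$. If $u_i=0$ or $\rho_i=0$, then $\Psi_i=\Psi_{i+1}=0$. Otherwise, condition on the first $i$ picks and consider iteration $i+1$. Recall that weights never increase.

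- An outside iteration does not increase $\Psi$.
- A fresh iteration does not increase $\Psi$ in expectation. This is clear if $u_i=1$. Otherwise, let $a_j$ be the weights of the uncovered parts. By Cauchy–Schwarz, the newly covered part has expected weight $\sum_ja_j^2/U_i\ge U_i/u_i\ge U_i/(u_i+\Delta)$. So the expectation of $U_{i+1}/(u_i-1+\Delta)$ is at most $U_i/(u_i+\Delta)$.
- A repeat increases $\Psi$ by at most $U_i/(u_i+\Delta)$.

A repeat has probability $H_i/W_i$, and a fresh iteration has probability $U_i/W_i$. The expected increase of $\Psi$ is therefore at most
$$\frac{H_i}{W_i}\cdot\frac{U_i}{u_i+\Delta}=\Pr(\text{iteration }i+1\text{ is fresh})\cdot\frac{H_i}{u_i+\Delta}.$$
Each value of $u_i$ is followed by at most one fresh iteration, and $H_i=0$ when $u_i=K$. Summing over $i$ gives
$$\mathsf E[\Psi_t]\le\mathsf E\Bigg[\sum_{\substack{1\le i<t\\ i+1\text{ fresh}}}\frac{H_i}{u_i+\Delta}\Bigg]\le h_K(\Delta)\,\mathsf E[G].$$

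Now suppose $N_t\le t-K-\Delta$. If $\rho_t>0$, then (2) gives $M_t\ge u_t+\Delta$, so $U_t\le\Psi_t$. If $\rho_t=0$, then $U_t=0$. In both cases $w_t(P)=H_t+U_t\le G+\Psi_t$, and (b) follows from (a).

(c) We have $M_t\rho_t\le\sum_{1\le i<t}\rho_i\,\mathbf 1\{i+1\text{ is a repeat}\}$. Given the first $i$ picks, a term with $\rho_i>0$ has expectation $\rho_iH_i/W_i$, which is at most $H_i$ by Lemma 5. Finally, $\mathsf E[H_i]\le5\,\mathrm{OPT}$ by (a). ∎

**Proof of Theorem 2.** Suppose first that $z\le k$. Take the clusters and the outliers as parts, so that $K=k+z$, $P=X$ and $N_t=0$. We have $\rho_t\le W_t$ and $h_{k+z}(\Delta)\le h_k(\Delta)+1$. Lemma 7(b) then gives $\mathsf E[\rho_t]\le5(2+h_k(\Delta))\,\mathrm{OPT}$.

Suppose now that $z>k$. Take only the clusters as parts. Then $N_t\le z=t-k-\Delta$ always holds. If $\rho_t>0$, then (2) gives $M_t\ge z-N_t+\Delta$, so
$$\frac{|Z\setminus S_t|}{z}=\frac{z-N_t}{z}\le\frac{z-N_t+\Delta}{z+\Delta}\le\frac{M_t}{t-k}\le\frac{2M_t}{t}.$$
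Lemma 5 with $B=Z$ yields $\rho_t\le w_t(Y)+2M_t\rho_t/t$, and this also holds when $\rho_t=0$. By Lemma 7(b) and (c),
$$\mathsf E[\rho_t]\le5(1+h_k(\Delta))\,\mathrm{OPT}+10\,\mathrm{OPT}.$$

The two special cases are $\Delta=0$ and $\Delta=ck$. For the latter, use $5(3+1/c)\le15(1+c)/c$ and Markov's inequality. ∎

In the next two proofs the parts are the optimal clusters, so $N_i$ counts the outliers picked.

**Proof of Theorem 3.** We have $w_i(Z)\le\eta z\rho_i/m$ and $W_i\ge\rho_i$. So each iteration picks an outlier with probability at most $\eta z/m$. This includes the first iteration, because $n>m$. Hence $\mathsf E[N_t]\le t\eta z/m$.

(a) Let $\mathcal E=\{N_k=0\}$. Then $\Pr(\mathcal E)\ge(1+\delta)/2\ge\max\{\delta,1/2\}$. Since $m\ge2z$, Lemma 5 with $B=Z$ gives $\rho_k\le2w_k(Y)$. Lemma 7(b) with $\Delta=0$ gives $\mathsf E[\rho_k\mathbf 1_{\mathcal E}]\le10(2+\ln k)\,\mathrm{OPT}$. Divide by $\Pr(\mathcal E)$.

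(b) Let $F=\{\rho_t>\alpha\,\mathrm{OPT}\}$. Lemma 7(c) gives $\mathsf E[M_t\mathbf 1_F]\le5t/\alpha$; when $\mathrm{OPT}=0$, the left side vanishes. On $F$, equation (2) gives $M_t+N_t\ge ck$. Therefore
$$ck\Pr(F)\le(5+\eta)t/\alpha=(1-\delta)ck.\qquad∎$$

**Proof of Theorem 4.** The idea is that every outlier picked frees one discard for an inlier. Let $p_i=U_i/W_i$ be the conditional probability that iteration $i+1$ is fresh, with $p_i=0$ if $\rho_i=0$. We first show that
$$\rho_i>2G\quad\Longrightarrow\quad p_i\ge\min\Big\{\frac1{4\eta},\ \frac{N_i}{2z}\Big\}.\tag{3}$$
Consider the points of uncovered clusters with $D_i(x)>\eta\rho_i/z$. If there are more than $N_i$ of them, then $U_i\ge N_i\eta\rho_i/z$. Otherwise, discard them together with the $z-N_i$ outliers not yet picked. This shows $\rho_i\le G+U_i$, so $U_i\ge\rho_i/2$. Dividing by $W_i\le2\eta\rho_i$ proves (3).

Let $F=\{\rho_t>2G\text{ and }N_s\ge s/2\}$. On $F$, (3) gives $p_i\ge\min\{1/(4\eta),s/(4z)\}$ for all $s\le i<2s$. At most $k$ iterations are fresh, so $\mathsf E[\sum_ip_i]\le k$. Hence
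$$\Pr(F)\le\max\{4\eta k/s,\ 4kz/s^2\}\le\epsilon/2 .$$

Outside $F$, either $\rho_t\le2G$, or $\rho_t>0$ and $N_s<s/2$. In the second case, (2) and $s\ge4k$ give $M_s\ge s/4$, so $\rho_t\le\rho_s\le4M_s\rho_s/s$. Apply Lemma 7(a), and Lemma 7(c) to the first $s$ iterations:
$$\mathsf E[\rho_t\mathbf 1_{F^c}]\le10\,\mathrm{OPT}+20\,\mathrm{OPT}.$$
By Markov's inequality, the event that $F$ fails and $\rho_t>60\,\mathrm{OPT}/\epsilon$ has probability at most $\epsilon/2$. ∎

## 5 Results on hard instances

**Dataset.** Take $k+z$ sites at mutual distance $1$, the vertices of a regular simplex. Place $L\ge r$ points on the first site, $r$ points on each of the next $k-1$ sites, and one point on each of the last $z$ sites. We call the $k-1$ groups of size $r$ the *small clusters*. Here $\mathrm{OPT}=0$.

Suppose $v$ points lie on sites without a center. Then $\rho_X(S_i)=\max\{v-z,0\}$. As long as $v>z$, the next center is uniform among these $v$ points, whatever the value of $\eta$.

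**Proof of Theorem 1.** We first bound the probability of the event $\rho_X(S_t)\ge1$ on this dataset.

(a) Let $L=r=z+1$. With positive probability, the first $\min\{t,z\}$ picks are single points from the last $z$ sites. Fewer than $k$ picks then remain. So one cluster of $z+1$ points gets no center, and $\rho_X(S_t)\ge1$.

(b) Let $r=\lceil2t/(k-1)\rceil<3t/(k-1)$, and let $L\ge r$ be arbitrary. Let $J$ be the number of small clusters that get a center. Each iteration picks uniformly among more than $z$ points, so $\mathsf E[J]\le t(k-1)r/z$.

The sites with a center hold at most $L+Jr+t$ points. For the cost to be zero, they must hold at least $n-z=L+(k-1)r$ points. Since $t\le(k-1)r/2$, this forces $J\ge(k-1)/2$. By Markov's inequality,
$$\Pr\big(\rho_X(S_t)=0\big)\le\frac{2tr}{z}<\frac{6t^2}{(k-1)z}.$$
In every other outcome $\rho_X(S_t)\ge1$.

It remains to make the points distinct. Move each point by at most $\sigma$ so that no two coincide. Then $\mathrm{OPT}>0$, because $n-z>k$, and $\mathrm{OPT}\to0$ as $\sigma\to0$.

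Consider any of the finitely many possible sequences of picks that had final cost at least $1$ before the move. Its cost was at least $1$ at every step, so its probability and its final cost are continuous at $\sigma=0$. Both statements therefore hold for small enough $\sigma$. ∎

**Insight.** Theorem 1(a) refutes Part 1 of the Claim as a bound on the expectation. For $t=(1+c)k$, the probability in Theorem 1(b) is at most $12(1+c)^2k/z$, which refutes Part 2. With $t=k$, Theorem 1(b) and Markov's inequality also refute Part 1 conditioned on any event of probability $\delta$. Since $L$ is arbitrary, the outliers may be any sufficiently small fraction of the data. Since $\rho_t\le W_t$, the bounds on $W_t$ in [DP23, Theorems 3 and 9] fail too.

The gap in [DP23] is at its Lemma 8, whose proof is deferred. That lemma bounds the expected growth of a potential in terms of $\mathrm{OPT}$ and the weight of the covered clusters. On the unperturbed dataset of (a), with $k\ge2$, both are zero, yet picking an outlier can raise the potential. Under the fixed cap of [BVX19], the outliers weigh $O(\mathrm{OPT})$ in total. Under the moving cap they can weigh $\eta\rho_i$, a constant share of $W_i$, however large $\rho_i$ is.

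**The budget in Theorem 3(a).** The factor $k$ in the budget is necessary. Take $k$ clusters of $m+1$ coincident points each, so that $\mathrm{OPT}=0$. Add $z$ outliers so far away that their weights equal the cap while all centers are inliers. Until an outlier is picked, Lemma 5 shows that each of the iterations $2,\dots,k$ picks one with probability at least $z/(2m)$. One such pick leaves a cluster without a center, and the cost is then positive. The success probability is thus at most $(1-z/(2m))^{k-1}$, so constant success probability requires $m=\Omega(kz)$.

## 6 Concluding remarks and open questions

The main theorem of [DP23] is false as stated. Its two guarantees become true after $z$ additional iterations, or with a larger outlier budget, and one potential argument proves the corrected statements. With exactly $z$ points discarded, the algorithm needs $k+z$ iterations for a guarantee in expectation, and $\Theta(k+\sqrt{kz})$ iterations for a constant factor with constant probability. Its running time in these two cases is therefore larger than the claimed $O(ndk)$ when $z\gg k$. Our results concern worst-case guarantees and do not bear on the experiments in [DP23].

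We leave two questions. Can a single run of $k$ capped samples match the $O(\log k)$ factor and the $O(z\log k)$ discarded points of [BVX19] without guessing $\mathrm{OPT}$? What is the best dependence on $\delta$ in Theorem 4?
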